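# Minimax Sample Complexity of Learning Deterministic Markov Policies in Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained reinforcement learning often has to deliver a controller that uses neither random numbers nor memory. The best such policy need not come from a saddle point of the Lagrangian, so primal-dual analyses do not reach it without further assumptions. We determine how many episodes are needed to learn it to accuracy $\epsilon$. With $S$ states, $A$ actions and horizon $T$, the minimax number is

$$\tilde\Theta\Big(\frac{SAT^3}{\epsilon^2}\,\min\Big\{S,\frac{T^2}{\epsilon}\Big\}\Big)$$

as soon as there are $\min\{S/T,\,T/\epsilon\}$ constraints. For any smaller positive number of constraints, our bounds match up to a factor $T$. The upper bound is polylogarithmic in the number of constraints. It needs no simulator, Slater condition, strong duality or gradient domination. The algorithm plans in an empirical model that may be badly overfitted, repairs the plan by a small randomization, and then freezes that randomization. With $d$ anchor features and a simulator, it also handles continuous state and action spaces with $\tilde O(dT^6/\epsilon^3)$ samples, which is optimal in $d$ and $\epsilon$.

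## 1. Introduction

A Constrained Markov Decision Process (CMDP; Altman, 1999) asks for a policy that minimizes one expected cost while keeping several others below given thresholds. Its optimal policies are in general randomized. Many applications, however, need a controller that is reproducible and easy to inspect. They call for a *deterministic Markov policy*, whose action is a fixed function of the current step and state.

The sample complexity of learning randomized policies is of order $\epsilon^{-2}$, as in the unconstrained case (Vaswani et al., 2022; Liu et al., 2026). Much less is known about deterministic ones. Rozada et al. (2025) obtain a rate of order $\epsilon^{-18}$. Montenegro et al. (2025) train a noisy policy and then remove the noise. Assuming gradient domination and the existence of saddle points, they report rates between $\epsilon^{-6}$ and $\epsilon^{-8}$, and they propose the $\epsilon^{-2}$ lower bound as the target for further work. In a finite CMDP one can also learn the whole model, with $\tilde O(S^2AT^3/\epsilon^2)$ episodes (Ménard et al., 2021). This leaves a basic question open: *how many samples does the best deterministic Markov policy require?*

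There are two difficulties. First, the cost vectors of deterministic policies form a nonconvex set, so duality can fail. Second, all trajectories that meet at a state must take the same action there. This couples parts of the problem that dynamic programming would treat separately.

**Original Contribution.** We answer the question assuming only that some deterministic Markov policy is feasible. Below, $U$ is the number of constraints.

- In Section 3, we show that *every* deterministic policy of an empirical model can be repaired. Its empirical costs are attained in the true model by a policy that deviates from it with tiny probability at each state. The main tool is a covering bound for penalized value functions whose dependence on the horizon is only logarithmic.
- In Section 4, we turn the repaired policy into a deterministic Markov one. This gives $\tilde O(SAT^5/\epsilon^3)$ episodes in finite CMDPs, which is linear in $S$. In continuous CMDPs with anchor features, it gives a bound independent of the sizes of both spaces.
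- In Section 5, we prove the lower bound $\tilde\Omega\big(SAT^3\epsilon^{-2}\min\{S,\ TU+T/\epsilon,\ T^2/\epsilon\}\big)$. The term $TU$ comes from the lack of memory. It grows linearly with the number of constraints until it meets our upper bound.

Section 6 discusses related work. Appendix A proves two auxiliary lemmas.

## 2. Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$. A tilde hides factors polylogarithmic in $d,T,U,1/\epsilon$ and $1/\delta$. The covering number of $\mathcal V$ at radius $r$ in the supremum norm is $\mathcal N(\mathcal V,r)$.

We use the martingale Chernoff bounds. Let $Y_1,\dots,Y_m\in[0,R]$ be adapted, with conditional means $\bar Y_k$, and let $\vartheta\in(0,1]$. Each of the following holds with probability at least $1-\delta$:

$$\sum_k\bar Y_k\le(1+\vartheta)\sum_kY_k+\frac{2R}{\vartheta}\log\frac1\delta,\qquad \sum_kY_k\le2\sum_k\bar Y_k+R\log\frac1\delta.\tag{1}$$

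**Constrained Markov Decision Processes.** The state space $\mathcal S$ is standard Borel, so we identify it with a Borel subset of $\mathbb R$. The action space $\mathcal A$ is compact metric. Episodes start at $s_1$ and last $T\ge2$ steps. The transitions and the costs $i=0,\dots,U$ are

$$p_t(\cdot\mid s,a)=\sum_{j=1}^d\phi_j(s,a)\,\nu_{t,j},\qquad c_{i,t}(s,a)=\sum_{j=1}^d\phi_j(s,a)\,\theta_{i,t,j}.\tag{2}$$

Here $\phi(s,a)$ is a known probability vector, Borel in $s$ and continuous in $a$. The numbers $\theta_{i,t,j}\in[0,1]$ are known, and the distributions $\nu_{t,j}$ are unknown. Minimizing actions are always chosen measurably.

We call $z=(t,s)$ a *node* and $x=(t,j)$ a *row*, and put $z_1=(1,s_1)$. Functions $V$ of the node vanish at step $T+1$. We write $\nu_xV=\int V(t+1,s')\,\nu_x(ds')$, and define $pV(z,a)$ likewise. For a policy $\pi$, let

$$J_i(\pi)=\mathbb E^\pi\sum_tc_{i,t}(s_t,a_t),\qquad q^\pi(t,j)=\mathbb E^\pi\phi_j(s_t,a_t).$$

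Note that $q^\pi(x)\le1$ and $\sum_xq^\pi(x)=T$.

**Sampling Models.** We consider two settings.

- In the *tabular setting* there are $S$ states and $A$ actions, $d=SA$, and $\phi$ is one-hot, so (2) is no restriction. The learner can only play episodes from $s_1$.
- In the *continuous setting* the spaces are arbitrary and the learner can draw from any $\nu_x$. This is the case for a simulator with anchor state-action pairs (Yang and Wang, 2019; Wang et al., 2021). An episode can be simulated with $T$ draws.

**Constrained Optimization Problem.** A deterministic Markov policy is a measurable map $\mu$ from nodes to actions. Given thresholds $b_i$, let

$$J^*=\inf\{J_0(\mu):\ J_i(\mu)\le b_i\text{ for all }i\in[U]\},$$

where $\mu$ ranges over these policies. We assume that the problem is feasible. An *$\epsilon$-solution* is a deterministic Markov policy with $J_0(\mu)\le J^*+\epsilon$ and $J_i(\mu)\le b_i+\epsilon$ for all $i\in[U]$. Throughout, $\epsilon\in(0,1]$.

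## 3. Repairing an Empirical Deterministic Policy

In Sections 3 and 4 we divide all costs and thresholds by $T$, so that the total cost of an episode lies in $[0,1]$. Fix an accuracy $\xi\le1/T$ and set

$$\tau=\xi^2/T,\qquad K=\xi/\tau=T/\xi,\qquad L=\log\big(100\,dT(U+2)/\xi\big).$$

Also fix a feasible deterministic Markov policy $\mu^*$ with $J_0(\mu^*)\le J^*+\xi$.

### 3.1 The Plan-Repair-Freeze Algorithm

The algorithm, PRF, has three stages.

1. **Plan.** Build an empirical model and solve the deterministic problem in it, obtaining $\hat\mu$.
2. **Repair.** Find a randomized policy whose true costs are at most the empirical costs of $\hat\mu$, up to $O(\xi)$. Require that its probability of visiting any given node and deviating from $\hat\mu$ there be $O(\tau)$.
3. **Freeze.** Make this policy Markov, and draw its random choices once and for all.

Freezing will cost about $\sqrt{T\tau}=\xi$, which explains the choice of $\tau$. The multipliers of the repair constraints have $\ell_1$-norm at most $K$. We will see that $K$ replaces the extra factor $S$ paid for learning the whole model.

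The following lemma supplies the data. It is proved in Appendix A.

**Lemma 3.1 (Data Collection).** *Using $\tilde O(SAT^2/\xi^3)$ episodes in the tabular setting, or $\tilde O(dT^3/\xi^3)$ draws in the continuous one, the learner obtains the following with probability at least $0.99$.*

*(i) A set $\mathcal Z$ of nodes with $\log|\mathcal Z|\lesssim L$, and a partition of the other nodes of each step into finitely many cells. Every policy visits each cell with probability at most $\tau$.*

*(ii) A set $\mathcal K$ of rows and counts $n(x)$ such that, for every policy $\pi$,*

$$\sum_{x\in\mathcal K}\frac{q^\pi(x)}{n(x)}\le\Gamma:=\frac{\xi^2}{KL^4},\qquad\sum_{x\notin\mathcal K}q^\pi(x)\lesssim\xi.\tag{3}$$

*(iii) For each $x\in\mathcal K$, the first $n(x)$ terms of an i.i.d. sequence with law $\nu_x$. These sequences are independent of each other and of the objects in (i) and (ii).*

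Let $\hat\nu_x$ be the empirical distribution for $x\in\mathcal K$, and a fixed point mass otherwise. Hats denote quantities computed in this model.

### 3.2 Entropy of Penalized Value Functions

The repair stage adds penalties of total size at most $K$ to the costs. Penalties accumulate along a trajectory, so discretizing them directly needs mesh $r/T$ and gives entropy of order $TK/r$. The next lemma removes the factor $T$, which is needed to match the lower bound.

**Lemma 3.2 (Horizon-Free Entropy).** *Fix any transitions $p$ and cost $g$ of the form (2), and let $\mathcal TV(z)=\min_a[g(z,a)+pV(z,a)]$. Let $\mathcal V$ be the set of functions $V$ whose residual $\beta=V-\mathcal TV$ is nonnegative, is supported on $\mathcal Z$, and has $\|\beta\|_1\le K$. For $r\in(0,1]$,*

$$\log\mathcal N(\mathcal V,r)\lesssim\frac Kr\log\frac{2|\mathcal Z|TK}{r}.$$

*Proof.* By backward induction, $\beta$ determines $V$, and $\|V-V'\|_\infty\le\|\beta-\beta'\|_1$. Rounding $\beta$ down to multiples of $r/|\mathcal Z|$ therefore gives an $r$-net $\mathcal V'\subseteq\mathcal V$ with $\log|\mathcal V'|\le|\mathcal Z|\log(1+|\mathcal Z|K/r)$. We encode each $V\in\mathcal V'$, up to error $4r$, by a short message.

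*The decoder.* It keeps a set of marked nodes in $\mathcal Z$, initially empty, with a number $\Lambda(z)$ at each. Put $\Lambda=-\infty$ elsewhere. The decoder computes $W=\max\{\Lambda,\mathcal TW\}$ by backward recursion. We maintain the invariant

$$0\le V(z)-\Lambda(z)\le2r\quad\text{at every marked node}.$$

Since $V\ge\mathcal TV$, the invariant implies $W\le V$. Also, $W$ dominates the function with zero residual. Hence $D=V-W$ lies in $[0,K]$, and $D\le2r$ at marked nodes. Let $a_W(z)$ be an action attaining $\mathcal TW(z)$. At an unmarked node,

$$D(z)=\beta(z)+\mathcal TV(z)-\mathcal TW(z)\le\beta(z)+pD(z,a_W(z)).\tag{4}$$

*One round.* If $\sup D\le4r$, we stop. Otherwise the supremum is attained at some $z_0\in\mathcal Z$, because (4) holds with $\beta=0$ outside $\mathcal Z$. Let $y$ be the multiple of $r$ in $(D(z_0)-2r,\ D(z_0)-r]$. Then $y>2r$.

Follow $a_W$ from $z_0$ until the first node with $D\le y$, which occurs by step $T+1$. Let $Z$ be the set of nodes of $\mathcal Z$ visited strictly before it. Every node visited before stopping has $D>2r$, so it is unmarked. Summing (4) along the path gives

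$$D(z_0)\le y+\mathbb E\,\beta(Z),\qquad\text{where }\beta(Z)=\sum_{z\in Z}\beta(z).$$

Thus $\mathbb E\beta(Z)\ge r$. As $\beta(Z)\le K$, we have $\beta(Z)\ge r/2$ with probability at least $r/(2K)$. Call such a path *good*.

Take a good path, mark $Z$, set $\Lambda=W+y$ on $Z$, and recompute $W$. The invariant is preserved, since $y<D\le D(z_0)<y+2r$ on $Z$. Different rounds mark disjoint sets, each of $\beta$-mass at least $r/2$. So there are at most $2K/r$ rounds.

*Describing the paths.* Given $z_0$, the decoder can generate a path from a seed in $[0,1]^T$ by inverse-transform sampling. For each possible round, draw $m=\lceil(2K/r)\log(4K|\mathcal V'|/r)\rceil$ independent uniform seeds. For a fixed $V$, a round has no good seed with probability at most $e^{-mr/(2K)}$. By a union bound over rounds and over $\mathcal V'$, some fixed table of seeds works for every $V\in\mathcal V'$.

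With this table, a round is specified by $z_0$, $y$, the index of the seed and the length of the path. There are at most $|\mathcal Z|(K/r)mT$ such choices. The decoded functions form a $5r$-cover of $\mathcal V$, and rescaling $r$ proves the lemma. ∎

Let $\mathcal F$ be the family of costs

$$f(z,a)=\sum_{i=0}^U\lambda_ic_i(z,a)+\beta(z)\,\mathbf 1\{a\ne\mu(z)\}.\tag{5}$$

Here $\lambda\ge0$ has $\|\lambda\|_1\le1$, the penalty $\beta\ge0$ is supported on $\mathcal Z$ with $\|\beta\|_1\le K$, and $\mu$ is *any* deterministic Markov policy. Let $J_f(\pi)$ be the expected total $f$-cost and $V^f$ the optimal value function. Following $\mu$ incurs no penalty, so $0\le V^f\le1$.

**Corollary 3.3.** *In every model of the form (2), and for $1/(2K)\le r\le1$,*

$$\log\mathcal N(\{V^f:f\in\mathcal F\},r)\lesssim KL^2/r.$$

*Proof.* We use Maurey's argument (Pisier, 1981). Replace $\lambda$ by the empirical distribution of $O(L/r^2)$ indices drawn from it, with a dummy index for the missing mass. By Hoeffding's inequality, some draw changes the cost of every row by at most $r/(2T)$. It then changes $V^f$ by at most $r/2$. The logarithm of the number of possible draws is $O(L^2/r^2)$, which is $O(KL^2/r)$.

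For a fixed $\lambda$, the residual of $V^f$ with respect to $g=\sum_i\lambda_ic_i$ lies between $0$ and $\beta$, whatever $\mu$ is. So Lemma 3.2 applies. ∎

### 3.3 Uniform Accuracy of Penalized Planning

Let $\hat\pi^f$ be a greedy policy for the cost $f$ in the empirical model.

**Lemma 3.4.** *Suppose that (3) holds. There is an absolute constant $C_1$ such that, with probability at least $0.99$,*

$$J_f(\hat\pi^f)\le\hat V^f(z_1)+C_1\xi\quad\text{for all }f\in\mathcal F,\qquad\max_i|\hat J_i(\mu^*)-J_i(\mu^*)|\le C_1\xi.$$

*Proof.* Write $e_x=\nu_x-\hat\nu_x$, $V=V^f$ and $D=\hat V^f-V^f$. We chain over the scales $r_l=2^{-l}$, $1\le l\le\log_2K$. There are $O(L)$ of them.

*Step 1: the true value functions.* The class $\{V^f\}$ does not depend on the samples. Let $V_l$ be an $r_l$-approximation of $V$ from Corollary 3.3, and let $V_0=0$. A link $W=V_l-V_{l-1}$ satisfies $|W|\le3r_l$. There are $\exp(O(KL^2/r_l))$ links at scale $l$.

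Fix a link. The variables $\psi_x=n(x)(e_xW)^2/(18r_l^2)$, $x\in\mathcal K$, are independent. Hoeffding's inequality gives $\mathbb P(\psi_x>u)\le2e^{-u}$, so $\mathbb E\exp((\psi_x-L)^+/2)\le1+2e^{-L}$. The product of these bounds over all rows is at most $e$. Markov's inequality and a union bound show that, with probability at least $0.999$, every link at every scale satisfies

$$\sum_{x\in\mathcal K}(\psi_x-L)^+\lesssim KL^2/r_l.$$

The entropy is thus paid once for all rows together. By Cauchy–Schwarz, (3) and $T\le K$, every policy satisfies

$$\sum_{x\in\mathcal K}q^\pi(x)|e_xW|\lesssim r_l\Big(\sqrt{LT\Gamma}+\sqrt{\Gamma KL^2/r_l}\Big)\lesssim\frac\xi L.$$

The remainder after the last scale contributes $O(T/K)=O(\xi)$. Summing over scales,

$$\sum_{x\in\mathcal K}q^\pi(x)|e_xV^f|\lesssim\xi\qquad\text{for all }f\text{ and }\pi.\tag{6}$$

*Step 2: the differences.* Fix $x=(t,j)\in\mathcal K$ and condition on the samples of the later steps. The functions $D(t+1,\cdot)$ then form a fixed class. By Corollary 3.3, applied in both models, its entropy at scale $r_l$ is $O(KL^2/r_l)$.

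Take an $r_l$-approximation of $D$ and set it to zero wherever its absolute value is at most $2r_l$. Call the result $D_l$, and let $D_0=0$. Then $|D-D_l|\le3r_l$, and $D_l$ vanishes where $|D|\le r_l$. So the link $W=D_l-D_{l-1}$ satisfies $|W|\le9r_l$ and $\nu_xW^2\le81r_l\,\nu_x|D|$. By Bernstein's inequality, with probability at least $0.999$, all links and rows satisfy

$$|e_xW|\lesssim\sqrt{\frac{KL^2\,\nu_x|D|}{n(x)}}+\frac{KL^2}{n(x)}.$$

Sum over scales, use the arithmetic–geometric mean inequality, and add $|e_xV|$. This gives

$$|e_x\hat V^f|\le h(x)+\frac{\nu_x|D|}T,\qquad h(x):=|e_xV|+\frac{CTKL^4}{n(x)}+\frac CK.\tag{7}$$

For $x\notin\mathcal K$, the inequality holds with $h(x):=1$. By (3), (6) and $T\xi\le1$, we have $\sup_\pi\sum_xq^\pi(x)h(x)\lesssim\xi$.

*Step 3: propagation.* The Bellman equations of the two models and (7) give

$$|D(t,s)|\le\max_a\sum_j\phi_j(s,a)\Big[h(t,j)+\Big(1+\frac1T\Big)\nu_{t,j}|D|\Big].$$

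Hence $|D|\le3H$, where $H(z)$ is the largest expected sum of $h$ from $z$ onwards. For every policy and step, $\mathbb E^\pi H(t,s_t)\le H(z_1)\lesssim\xi$. Taking $\pi=\hat\pi^f$ and telescoping its empirical Bellman equation,

$$|J_f(\pi)-\hat V^f(z_1)|=\Big|\sum_xq^\pi(x)\,e_x\hat V^f\Big|\le H(z_1)+\frac1T\sum_t\mathbb E^\pi|D(t+1,s_{t+1})|\lesssim\xi.$$

For the second claim, repeat the three steps with $\mu^*(z)$ as the only available action and with $f\in\{c_0,\dots,c_U\}$. These classes have at most $U+1$ elements, so the same entropy bound holds. ∎

The planning stage returns

$$\hat\mu\in\arg\min\{\hat J_0(\mu):\ \hat J_i(\mu)\le b_i+C_1\xi\text{ for all }i\in[U]\}.$$

Only the actions at finitely many nodes matter in this problem, so the minimum is attained whenever it is feasible. Elsewhere $\hat\mu$ plays a fixed action. On the event of Lemma 3.4, $\mu^*$ is feasible for it, and therefore

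$$\hat J_0(\hat\mu)\le J^*+(C_1+1)\xi,\qquad\hat J_i(\hat\mu)\le b_i+C_1\xi.\tag{8}$$

We have no control of the true costs of $\hat\mu$. The next stage does not need any.

### 3.4 Primal-Dual Repair

**Theorem 3.5 (Repair).** *On the event of Lemma 3.4, let $\hat\mu$ be any deterministic Markov policy, chosen with full knowledge of the data. With $m=\lceil KL/\xi^2\rceil$ further episodes, one can find a mixture of policies $\bar\pi$ such that, with probability at least $0.99$,*

$$J_i(\bar\pi)\le\hat J_i(\hat\mu)+C\xi\quad(0\le i\le U),\qquad\mathbb P^{\bar\pi}\big(\text{visit }z\text{ and play }a\ne\hat\mu(z)\big)\le C\tau\quad(z\in\mathcal Z).\tag{9}$$

*Proof.* We run exponential weights (Freund and Schapire, 1997) on the index set $\{0,\dots,U\}\sqcup\mathcal Z$. Each episode produces a vector $Y$ as follows.

- $Y_i\in[-1,1]$ is its total $i$-th cost minus $\hat J_i(\hat\mu)$.
- $Y_z=K$ if it visits $z$ and deviates from $\hat\mu$ there, and $Y_z=0$ otherwise.

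In round $k$, let $w$ be the probability vector proportional to $\exp(\tau\sum_{j<k}Y^j)$. Define $f\in\mathcal F$ by (5) with $\lambda_i=w_i$, $\beta(z)=Kw_z$ and $\mu=\hat\mu$. Play one episode of $\pi_k=\hat\pi^f$, and let $Y^k$ be its vector.

The policy $\hat\mu$ pays no penalty, so $\hat V^f(z_1)\le\sum_iw_i\hat J_i(\hat\mu)\le1$. By Lemma 3.4, conditionally on the past,

$$\mathbb E\langle w,Y^k\rangle=J_f(\pi_k)-\sum_iw_i\hat J_i(\hat\mu)\le C_1\xi,\qquad\mathbb E\langle w,(Y^k)^2\rangle\le1+KJ_f(\pi_k)\lesssim K.$$

Recall that $\tau K=\xi$, and that $e^u\le1+u+u^2$ for $u\le1$. So the sum of the unnormalized weights grows in expectation by a factor at most $1+C\tau\xi$ per round. By Markov's inequality, with probability at least $0.999$, every coordinate satisfies

$$\frac1m\sum_kY^k\le C\xi+\frac{CL}{\tau m}\lesssim\xi.$$

The averaged conditional means obey the same bound. This follows from Azuma's inequality for the coordinates $i$, and from (1) with $R=K$ and $\vartheta=1$ for the coordinates $z$. For the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_m$, these bounds are (9). ∎

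## 4. Deterministic Policy Deployment

Switching off the deviations in $\bar\pi$ would return us to $\hat\mu$ and undo the repair. We instead sample them once and keep the outcome.

### 4.1 Freezing a Randomized Policy

Partition the nodes of each step into finitely many *sites*. Suppose that each site $z$ independently draws a decision rule, that is, a map from its nodes to actions. With probability $1-\eta(z)$ the draw is a fixed *default* rule. We allow $\eta(z)=1$.

Drawing all rules once gives a deterministic Markov policy $\mu$. Redrawing them in every episode gives a randomized Markov policy $\pi$. We call $\mu$ a *freezing* of $\pi$. With $\rho^\pi(z)$ the probability that $\pi$ visits $z$, let

$$\chi=\sum_z\rho^\pi(z)^2\,\eta(z).$$

**Lemma 4.1 (Freezing).** *With probability at least $0.99$, $\max_i|J_i(\mu)-J_i(\pi)|\lesssim\sqrt\chi\,\log(U+2)$.*

*Proof.* Let $\mathrm{Adv}_i$ be the advantage function of $\pi$ for cost $i$. The performance difference identity reads

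$$J_i(\mu)-J_i(\pi)=\sum_z\Delta_{i,z},\qquad\Delta_{i,z}=\mathbb E^\mu\big[\mathbf 1\{(t,s_t)\in z\}\,\mathrm{Adv}_i(t,s_t,a_t)\big],$$

where $t$ is the step of $z$. The law of $s_t$ depends only on the draws at earlier steps. If the draws are revealed in time order, the $\Delta_{i,z}$ are therefore martingale differences. Let

$$\Sigma_i=\sum_z\big(\Delta_{i,z}^2+\mathbb E[\Delta_{i,z}^2\mid\text{past}]\big).$$

The inequality $e^{u-u^2/2}\le1+u+u^2/2$ gives $\mathbb E\exp(\vartheta\sum_z\Delta_{i,z}-\vartheta^2\Sigma_i/2)\le1$ for every real $\vartheta$. As in Bercu and Touati (2008), it follows that

$$\mathbb P\big(|J_i(\mu)-J_i(\pi)|\ge u,\ \Sigma_i\le y\big)\le2e^{-u^2/(2y)}.$$

By Markov's inequality and a union bound, it now suffices to show that $\mathbb E\max_i\Sigma_i\lesssim\chi\log(U+2)$.

Run two episodes of $\mu$, independent given $\mu$. Let $I_t$ indicate that they occupy the same site at step $t$. Along the first episode, put

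$$h_{i,t}=\mathrm{Adv}_i(t,s_t,a_t)^2+\mathbb E_{a\sim\pi}\mathrm{Adv}_i(t,s_t,a)^2\le2.$$

By Cauchy–Schwarz, $\Sigma_i\le\mathbb E[\sum_tI_th_{i,t}\mid\mu]$. Let $\sigma$ be the first step at which the episodes share a site whose draw is not the default, with $\sigma=\infty$ if there is none.

*The probability that $\sigma$ is finite.* Compare with two independent episodes of $\pi$. At distinct sites, the draws are independent in both experiments. At a common site, both episodes use the default with probability $1-\eta$ in the frozen experiment, and $(1-\eta)^2$ in the independent one. So $\mathbb P(\sigma<\infty)$ is at most the probability that the independent episodes share a site where one of their draws is not the default. This is at most $2\chi$.

*Before $\sigma$.* At a site with the default draw, $h_{i,t}\le2\eta$ for every $i$. The draws of step $t$ are independent of the two paths up to their states at step $t$. Hence the expected sum of $\eta$ over the shared sites with $t\le\sigma$ equals $\mathbb P(\sigma<\infty)$. The steps before $\sigma$ contribute at most $4\chi$.

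*From $\sigma$ on.* Averaged over the later draws, the first episode continues as an ordinary episode of $\pi$. By the law of total variance, the conditional expectation of the remaining sum of $h_{i,t}$ is always at most $1$. So after any stopping time, that sum exceeds $2$ with probability at most $1/2$. When it first does, it is at most $4$. Iterating, $\sum_{t>\sigma}h_{i,t}>4j$ has conditional probability at most $2^{-j}$. The expected maximum over $i$ is thus $O(\log(U+2))$, and these steps contribute $O(\chi\log(U+2))$. ∎

### 4.2 Removing the Memory

The mixture $\bar\pi$ remembers which component it is following, so Lemma 4.1 does not apply to it directly.

**Lemma 4.2.** *Let $\bar\pi$ satisfy (9). Using $O((dT^2+TL)/\tau)$ episodes of $\bar\pi$, one can generate a policy $\mu$ that is, conditionally on part of the data, a freezing of a Markov policy $\pi$. With probability at least $0.99$, we have $\max_i|J_i(\pi)-J_i(\bar\pi)|\le\xi$ and $\chi\lesssim\xi^2$.*

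*Proof.* The sites are the nodes of $\mathcal Z$ and the cells of Lemma 3.1.

*Frequently visited nodes.* For each $t$, run a separate batch of $\lceil CL/\tau\rceil$ episodes. Let $\mathcal Y$ be the set of nodes $(t,s)\in\mathcal Z$ visited by batch $t$. With probability at least $0.999$, it contains every $z\in\mathcal Z$ with $\rho^{\bar\pi}(z)\ge\tau$.

For $z\in\mathcal Y$, let $\mu(z)$ be the action played at the first such visit. Given $\mathcal Y$, these actions are independent, and each has the conditional law of the action of $\bar\pi$ at $z$. The default at $z$ is $\hat\mu(z)$.

*The other sites.* Run $M=\lceil CdT^2/\tau\rceil$ new episodes. Fix $t$, and let $(s^k,a^k)$ be the pair at step $t$ of episode $k$. Starting from $v^1=0\in\mathbb R^d$, set

$$\mu^k(s)\in\arg\min_a\langle v^k,\phi(s,a)\rangle,\qquad g^k=\mathbf 1\{(t,s^k)\notin\mathcal Y\}\big(\phi(s^k,\mu^k(s^k))-\phi(s^k,a^k)\big).$$

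Let $v^{k+1}$ be the projection of $v^k+\sqrt{d/M}\,g^k$ onto $[-1,1]^d$. We have $\langle v^k,g^k\rangle\le0$ and $\|g^k\|_2^2\le2$. The regret bound for online gradient ascent (Zinkevich, 2003) gives

$$\Big\|\sum_kg^k\Big\|_1\le\max_{v\in[-1,1]^d}\sum_k\langle v-v^k,g^k\rangle\le2\sqrt{dM}.$$

The martingale part of $\sum_kg^k$ has expected $\ell_1$-norm at most $\sqrt{2dM}$. So the average $\bar g_t$ of the conditional means satisfies $\mathbb E\|\bar g_t\|_1\le4\sqrt{d/M}$. By Markov's inequality, $\sum_t\|\bar g_t\|_1\le\sqrt\tau$ with probability at least $0.999$.

Each site of step $t$ outside $\mathcal Y$ draws one of $\mu^1,\dots,\mu^M$ uniformly, and we take $\eta=1$ there. Conditionally on $\mathcal Y$ and the $M$ episodes, $\mu$ is a freezing of a Markov policy $\pi$.

*Accuracy.* If $s_t$ has its law under $\bar\pi$ and the action follows $\pi$, the mean feature vector is $q^{\bar\pi}(t,\cdot)+\bar g_t$. By (2), the $\ell_1$-distance between two next-state laws is at most that between the corresponding mean features. By induction on $t$, both the mean features and the state laws of $\pi$ and $\bar\pi$ stay within $\ell_1$-distance $\sqrt\tau$. Hence the costs differ by at most $\sqrt\tau\le\xi$.

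Finally, every site has $\rho^{\bar\pi}(z)\eta(z)\lesssim\tau$. On $\mathcal Y$ this is (9), and elsewhere $\rho^{\bar\pi}(z)\le\tau$. Therefore

$$\chi\le2\sum_z\rho^{\bar\pi}(z)^2\eta(z)+2\sum_z\big(\rho^\pi(z)-\rho^{\bar\pi}(z)\big)^2\lesssim T\tau=\xi^2.\qquad∎$$

### 4.3 Sample Complexity

**Theorem 4.3 (Upper Bound).** *In the original units of cost, an $\epsilon$-solution can be found with probability at least $1-\delta$ using*

*(a) $\tilde O\big(SAT^3\epsilon^{-2}\min\{S,\,T^2/\epsilon\}\big)$ episodes in the tabular setting;*

*(b) $\tilde O(dT^6/\epsilon^3)$ draws in the continuous setting.*

*Proof.* With probability at least $0.95$, the conclusions of Lemmas 3.1, 3.4, 4.1 and 4.2 and of Theorem 3.5 all hold. The output of PRF then satisfies

$$J_i(\mu)\le\hat J_i(\hat\mu)+CL\xi\qquad(0\le i\le U).\tag{10}$$

By (8), it is an $O(L\xi)$-solution in normalized units. Since $T\le1/\xi$, the later stages fit within the sample bounds of Lemma 3.1.

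To raise the confidence, run $O(\log(2/\delta))$ independent copies. Estimate all costs of each output to accuracy $\xi$, with $\tilde O(\xi^{-2})$ episodes. Discard the outputs whose estimated violation exceeds the above guarantee by more than $\xi$. Among the rest, return the one with the smallest estimated objective. Choosing $\xi=\tilde\Theta(\epsilon/T)$ small enough gives (b), and gives $\tilde O(SAT^5/\epsilon^3)$ episodes in the tabular setting.

For $S\le T^2/\epsilon$ we use RF-Express (Ménard et al., 2021, Lemma 1 and Theorem 1). With probability at least $1-\delta$, it stops after $\tilde O(S^2AT^3/\epsilon^2)$ episodes. Its empirical model then evaluates every deterministic Markov policy, for every reward function with values in $[0,1]$, to accuracy $\epsilon/2$. Solving the deterministic problem in that model with thresholds $b_i+\epsilon/2$ yields an $\epsilon$-solution. ∎

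The theorem concerns samples. The planning stage is a nonconvex problem in a known model, and it contains the knapsack problem. In the tabular setting, all other steps take polynomial time. Moreover, (10) holds for any $\hat\mu$. Whatever an approximate planner achieves in the empirical model is therefore achieved, up to $\epsilon$, in the true one.

## 5. Lower Bound

We now return to the original units of cost.

**Theorem 5.1 (Lower Bound).** *There are absolute constants $c,C>0$ such that the following holds. Let $S\ge C$, $A\ge3$, $T\ge C\log^2S$ and $U\ge1$. Any learner that returns an $\epsilon$-solution with probability at least $2/3$ on every feasible tabular CMDP of these dimensions needs a budget of at least*

$$\frac{c\,SAT^3}{\epsilon^2\log^6S}\,\min\Big\{S,\ TU+\frac T\epsilon,\ \frac{T^2}\epsilon\Big\}$$

*episodes. The same bound holds for the number of queries to a simulator.*

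We reduce from a search problem. An *arm* with parameter $y\in[-\alpha,\alpha]^k$ returns, when pulled, the *item* $(j,\pm)$ with probability $(1\pm y_j)/(8k)$, for $j\in[k]$. With the remaining probability $3/4$, it returns an outcome from a fixed known law. Let $F(y)=k^{-1}\sum_j|y_j|$. The next lemma is proved in Appendix A.

**Lemma 5.2.** *Let $k$ exceed an absolute constant, let $m=\lceil\log_2k\rceil$, and let $\alpha\in(0,1]$. There are priors $\Pi_0,\Pi_1$ on $[-\alpha,\alpha]^k$ with two properties.*

*(i) $F(y)-F(y')\ge\alpha/(2\pi m^2)$ for all $y$ in the support of $\Pi_1$ and $y'$ in the support of $\Pi_0$.*

*(ii) The laws of $n=\lfloor k/\alpha^2\rfloor$ pulls under the two priors have total variation distance at most $1/16$.*

*Proof of Theorem 5.1.* We will choose $k\le S/12$ and set $\alpha=256m^2\epsilon/T\le1$. The gap in Lemma 5.2(i) then exceeds $32\epsilon/T$.

*The common part.* An episode has three phases of $T_0=\lfloor T/4\rfloor$ steps, followed by a last phase of $T'\ge T/4$ steps.

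- In phase 1, a deterministic binary tree leads to any of $\lfloor S/4\rfloor$ waiting states.
- In phase 2, one action at a waiting state stays there, and each other action pulls an arm. Each combination of step, waiting state and action has its own arm. There are $M\gtrsim SAT$ arms, and an episode pulls at most one.
- Phase 3 depends on the construction below.
- In the last phase all states are absorbing. The cost $c_i$ is the indicator of an exit state $\top_i$, and $c_0$ is the indicator of not being at any exit state.

There are no other costs. Exit states are always absorbing, and surplus actions duplicate existing ones. Thus $J_0=T'(1-\mathbb P(\text{exit}))$. A deterministic policy pulls one specific arm, or pulls none and never exits.

We give two constructions. Both fit in $S$ states and have the following property.

> (∗) An $\epsilon$-solution that pulls an arm with parameter $y$ exits with probability at most $(1+F(y))/8$. For every arm, some feasible policy attains this value.

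*First construction: lanes.* Let

$$G=\min\{T_0-1,\lfloor S/12\rfloor\},\qquad u=\Big\lfloor\min\Big\{U,\frac T{9\epsilon},\frac S{12G}\Big\}\Big\rfloor,\qquad k=uG.$$

Then $k\gtrsim\min\{S,TU,T^2/\epsilon\}$. There are $u$ lanes, and lane $i$ has two positions, $i^+$ and $i^-$. The remaining probability of a pull is spread evenly over the positions $i^+$. We call this mass $3/(4u)$ the *load* of lane $i$. It stays in place until phase 3.

During phase 3, each position of lane $i$ offers three actions: move to $i^+$, move to $i^-$, or exit to $\top_i$. Index the items by $j=(i,g)\in[u]\times[G]$. Item $(j,\pm)$ is a state that waits and then enters position $i^\pm$, arriving at step $g+1$ of phase 3. The thresholds are $b_i=T'/(4u)$.

Under a deterministic Markov policy, the load of a lane follows a single path. If it exits, constraint $i$ is violated by at least $T'/(2u)>\epsilon$. So no load exits under an $\epsilon$-solution.

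For each $j$, one of the two items arrives at the position occupied by the load. The policy has no memory, so this item follows the load from then on and never exits. The exit probability is therefore at most $\sum_j(1+|y_j|)/(8k)=(1+F(y))/8$.

To attain this value, steer each load onto the less likely item of each pair, and let the other item exit on arrival. This is feasible because the items of a lane have total mass $1/(4u)$. So (∗) holds.

*Second construction: one constraint.* Let

$$k=\big\lfloor\min\{S/12,\ T/(1024\,\epsilon\lceil\log_2S\rceil^2)\}\big\rfloor,$$

so that $\alpha\le1/(4k)$. The remaining probability of a pull goes to a sink. Each item immediately chooses between $\top_1$ and the sink. The threshold is $b_1=T'(1+\alpha)/8$.

If more than $k$ items exit, the exit probability is at least $(k+1)(1-\alpha)/(8k)\ge(1+2\alpha)/8$. The violation is then at least $T'\alpha/8>\epsilon$. The $k$ most likely items have total mass $(1+F(y))/8$, and letting them exit is feasible. So (∗) holds.

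*The search.* In either construction, let $\mathbb P_0$ draw all arms independently from $\Pi_0$. Let $\mathbb P_\ell$ draw arm $\ell$ from $\Pi_1$ instead. By (∗), an $\epsilon$-solution pulls an arm whose value of $F$ is within $8\epsilon/T'\le32\epsilon/T$ of the largest. Under $\mathbb P_\ell$, it must therefore pull arm $\ell$.

Suppose that the budget is at most $Mn/16$. Let $E_\ell$ be the event that the output pulls arm $\ell$, or that the learner pulls arm $\ell$ more than $n$ times. This event depends on arm $\ell$ only through its first $n$ outcomes. By Lemma 5.2(ii), $\mathbb P_\ell(E_\ell)\le\mathbb P_0(E_\ell)+1/16$. Also, $\sum_\ell\mathbb P_0(E_\ell)\le1+M/16$. The success probability, averaged over $\ell$, is thus at most $1/M+1/8<2/3$.

The budget must therefore exceed $Mn/16\gtrsim SAT^3k/(\epsilon^2\log^4S)$. Taking the larger of the two values of $k$ proves the theorem. ∎

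**Corollary 5.3 (Minimax Rate).** *Under the conditions of Theorem 5.1, suppose that $U\ge\min\{S/T,\,T/\epsilon\}$ or that $S\le T/\epsilon$. Then the minimax number of episodes is*

$$\tilde\Theta\Big(\frac{SAT^3}{\epsilon^2}\min\Big\{S,\frac{T^2}\epsilon\Big\}\Big).$$

*For all other $U\ge1$, Theorems 4.3(a) and 5.1 differ by a factor $\tilde O(T)$.*

The second construction also fits the continuous setting when $d\ge4$ and $T\ge C$. Use a single waiting state with $d-3$ arms per step. Three further one-hot features represent waiting, moving to $\top_1$ and moving to the sink, and the costs depend only on these features. The number of items is now unrestricted, so we can take $k$ of order $T/(\epsilon\log^2(T/\epsilon))$. This gives a lower bound of $\tilde\Omega(dT^4/\epsilon^3)$ draws. Hence Theorem 4.3(b) is optimal in $d$ and $\epsilon$.

## 6. Related Work

**Sample Complexity of CMDPs.** For randomized policies, Vaswani et al. (2022) give minimax bounds with a simulator. Liu et al. (2026) treat online episodes, and Liu et al. (2025) treat linear CMDPs. Mondal and Aggarwal (2026) prove last-iterate guarantees for general parameterizations. These analyses use Lagrangian duality, which can fail for deterministic policies.

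**Deterministic Policies in CMDPs.** In a known discounted model, finding the best stationary deterministic policy is NP-hard (Feinberg, 2000). McMahan (2024, 2025) gives polynomial-time approximations in known models, using policies with memory. In atomless models, deterministic policies are as good as randomized ones (Feinberg and Piunovskiy, 2019). The closest learning results are those of Rozada et al. (2025) and Montenegro et al. (2025). They analyze policy gradient methods under assumptions on the optimization landscape. Our continuous result assumes (2) and a simulator instead, so the two kinds of guarantee do not imply each other.

| Work | Policies | Setting | Sample complexity, up to logarithms |
|---|---|---|---|
| Liu et al. (2026) | randomized | tabular, one constraint | $SAT^3/\epsilon^2$ |
| Ménard et al. (2021), with planning | deterministic Markov | tabular | $S^2AT^3/\epsilon^2$ |
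| Rozada et al. (2025) | deterministic | continuous, one constraint | $\epsilon^{-18}$ |
| Montenegro et al. (2025) | parametric deterministic | gradient domination, saddle points | $\epsilon^{-6}$ to $\epsilon^{-8}$ |
| Theorem 4.3(a) | deterministic Markov | tabular | $SAT^3\epsilon^{-2}\min\{S,T^2/\epsilon\}$ |
| Theorem 4.3(b) | deterministic Markov | continuous, anchor features | $dT^6/\epsilon^3$ |

**Techniques.** The $1/T$ absorption in Lemma 3.4 follows Azar et al. (2017). Encoding a function along a few paths, as in Lemma 3.2, is reminiscent of distance oracles (Thorup, 2004). Freezing is a sequential form of randomized rounding (Raghavan and Thompson, 1987), and Cotter et al. (2019) use a related idea for classifiers. The exploration routine adapts optimistic Q-learning (Jin et al., 2018; Zhang et al., 2020). The tree and waiting states in the lower bound follow Domingues et al. (2021). Lemma 5.2 uses the moment-matching method of Lepski et al. (1999) and Cai and Low (2011).

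## 7. Conclusion

With enough constraints, learning a deterministic Markov policy costs a factor $\min\{S,T^2/\epsilon\}$ more than unconstrained learning, up to logarithms. On small state spaces it is as hard as learning the whole model. On large ones, repairing and freezing an overfitted plan is optimal. In particular, an $\epsilon^{-2}$ rate that is linear in the size of the problem requires further assumptions.

Several questions remain open. We have not determined the power of $T$ when there are few constraints and many states, or in the continuous setting. Our policies may depend on the step, and Lemmas 3.2 and 4.1 use the fact that no node is visited twice. Stationary policies in discounted models therefore need a further argument.

## Appendix A. Omitted Proofs

### Proof of Lemma 3.1

*Continuous setting.* Draw $\lceil CL/\tau\rceil$ pilot samples from each row. Let $\mathcal Z$ consist of $z_1$ and the sampled nodes. At each step, the cells are the open intervals into which these nodes cut $\mathbb R$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), with probability at least $0.99$ the pilot sample of each row meets every interval of mass greater than $\tau$. By (2), this gives (i). For (ii) and (iii), let $\mathcal K$ contain all rows, and draw $n(x)=\lceil T/\Gamma\rceil$ fresh samples from each.

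*Tabular setting.* Let $\mathcal Z$ contain all nodes, and put $N_0=CT^3L$. We play $n=\lceil C\,SATL/\Gamma\rceil$ exploration episodes. Let $n^k(x)$ count the visits to $x=(t,s,a)$ before episode $k$, and define the reward

$$r^k(x)=\min\{1,\,N_0/n^k(x)\}.$$

Let $V_*^k\in[0,T]$ be the maximal value function for $r^k$ in the true model. It is determined before episode $k$ and is nonincreasing in $k$.

Put $Q^k(x)=T$ if $x$ has not been visited. Otherwise let $m=n^k(x)$. Let $k_j$ and $z'_j$ be the episode and next node of the $j$-th visit to $x$, and set

$$Q^k(x)=\min\Big\{T,\ \frac{2N_0}m+\frac{1+1/T}{\lceil m/T\rceil}\sum_{m-m/T<j\le m}V^{k_j}(z'_j)\Big\},\qquad V^k(t,s)=\max_aQ^k(t,s,a).$$

Episode $k$ follows the greedy policy $\pi_k$ of $Q^k$.

Apply (1) to the variables $V_*^{k_j}(z'_j)$, with $R=T$ and $\vartheta=1/T$, and use $V_*^{k_j}\ge V_*^k$. With probability at least $0.999$, for all $x$ and $m$,

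$$\nu_xV_*^k\le\frac{N_0}m+\frac{1+1/T}{\lceil m/T\rceil}\sum_{m-m/T<j\le m}V_*^{k_j}(z'_j).$$

Induction on $k$ then gives $V^k\ge V_*^k$.

The $j$-th visit to a row enters at most $1+j/(T-1)$ of the averages, each time with weight at most $T/j$. Its total weight is at most $T/(T-1)+T/j$. Writing $z_t^k$ for the node of episode $k$ at step $t$, we obtain

$$\sum_kV^k(z_t^k)\le\frac{T+1}{T-1}\sum_kV^k(z_{t+1}^k)+C\,SAN_0L.$$

Unrolling over $t$ gives $nV_*^{n+1}(z_1)\le\sum_kV^k(z_1)\lesssim SATN_0L$. So $V_*^{n+1}(z_1)\le N_0\Gamma$ if the constant in $n$ is large enough.

Put $n(x)=n^{n+1}(x)$ and $\mathcal K=\{x:n(x)\ge N_0\}$. Then every policy satisfies

$$\sum_{x\notin\mathcal K}q^\pi(x)+N_0\sum_{x\in\mathcal K}\frac{q^\pi(x)}{n(x)}\le N_0\Gamma.$$

Since $N_0\Gamma\lesssim T^2\xi^3\le\xi$, this proves (3).

Finally, replay each $\pi_k$ twelve times. We may regard the transitions of each row as read from a fresh i.i.d. sequence. By (1), with probability at least $0.999$, every $x\in\mathcal K$ has $\sum_kq^{\pi_k}(x)\ge n(x)/3$. By (1) again, with the same probability the replay visits every such $x$ at least $n(x)$ times. This gives (iii). The total number of episodes is $13n=O(SAT^2L^5/\xi^3)$. ∎

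### Proof of Lemma 5.2

Let the coordinates be independent, with $y_j=\alpha\sin\omega_j$. The angle $\omega_j\in[0,2\pi)$ has density $(1+\cos2m\omega)/(2\pi)$ for $\Pi_0$ and $(1-\cos2m\omega)/(2\pi)$ for $\Pi_1$. As $\sin^l\omega$ is a trigonometric polynomial of degree $l$, the moments of $y_j$ of order less than $2m$ agree. The Fourier series

$$|\sin\omega|=\frac2\pi-\frac4\pi\sum_{l\ge1}\frac{\cos2l\omega}{4l^2-1}$$

shows that the mean of $F/\alpha$ is larger under $\Pi_1$, by $g=4/(\pi(4m^2-1))\ge1/(\pi m^2)$.

Condition on which pair, if any, each pull returns. This information is independent of $y$. The number $n_j$ of pulls returning pair $j$ is binomial with parameters $n$ and $1/(4k)$. Given $y_j$, their signs $\sigma_1,\dots,\sigma_{n_j}$ have density $\prod_h(1+y_j\sigma_h)$ with respect to the uniform law.

Expand this product and average over each prior. Products of signs are orthonormal, and the terms of degree less than $2m$ agree. So the two laws for pair $j$ have total variation distance at most

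$$\Big(\sum_{l\ge2m}\binom{n_j}l\alpha^{2l}\Big)^{1/2}.$$

We have $\mathbb E\binom{n_j}l\alpha^{2l}\le4^{-l}/l!$. By Jensen's inequality, the total distance over all pairs is at most $k4^{-m}\le1/k\le1/32$.

Lastly, condition each prior on $F/\alpha$ being within $g/4$ of its mean, which gives (i). By Chebyshev's inequality, this removes mass at most $4/(kg^2)$, which is at most $1/64$ for large $k$. The total variation distance remains at most $1/16$. ∎
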